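\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pairs}{\mathbb{S}}
\newcommand{\Priors}{\mathbb{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of the Kantorovich Mechanism for Pufferfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kantorovich mechanism of Ding (2022) attains $\epsilon$-pufferfish privacy by
scaling exponential-mechanism noise to the longest move in a transport plan. This
paper proves that theorem in full, using no result from optimal transport. All the
output densities are written as averages over one uniform random variable, and
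changing the secret changes the exponent inside the average by at most $\epsilon$.
This is a streamlined form of the known coupling argument. It also gives a short
proof of a stronger relaxed condition: Ding's two families of integral equations
can be replaced by either family alone, or by a closed formula that never asks for
more noise. The Gaussian guarantee follows by the same averaging.
\end{abstract}

\section{INTRODUCTION}

A published value can reveal a secret with which it is correlated. Differential
privacy \citep{DMNS06} handles the case of a deterministic query, where the noise
is scaled to the largest change that one record can cause in the answer.

\emph{Pufferfish privacy}: In the framework of \citet{KM14}, a secret $S$
determines only the distribution of the published value $X$. The noise must then
hide which of two distributions produced $X$.

\emph{Privatization}: \citet{SWC17} scale Laplace noise to the
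$\infty$-Wasserstein distance between these distributions. The main theorem of
\citet[Theorem~1]{Ding22} allows noise with density proportional to
$e^{-\eta d(z)}$ for any translation-invariant metric $d$. It scales the noise to
the longest move in an explicit coupling $\pi^*$, the Kantorovich plan. Ding also
gives a relaxed condition, which \citet{Yang26} solve by numerical root finding,
and a Gaussian version.

\emph{Existing proofs}: Ding's full proof (Section~E of the supplement) optimizes
over all couplings, recasts the resulting minimax problem as a transport problem
with a hinge cost, and invokes the optimality of $\pi^*$.
\citet[Theorem~3.3]{PBTB24} obtain a Wasserstein mechanism for general noise from
the shift reduction lemma of \citet{FMTT18}. The shortest argument we know
integrates a pointwise bound on the noise density against a coupling. This idea
is due to \citet{SWC17} and appears for general metrics on finite alphabets in
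\citet[Section~5]{KaMu19}. It is also the sketch in Ding's main text, repeated by
\citet{DLYZ25} and \citet{Yang26}.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the main theorem from the definitions, with one formula for the
output density and one use of the triangle inequality (Theorem~\ref{thm:main}).
The data distributions are arbitrary, and $d$ need not be convex.

\item Conditioning the same inequality proves the relaxed condition in a stronger
form (Theorem~\ref{thm:relax}). In particular, the longest move of $\pi^*$ can be
replaced by its largest row or column mean, so that no equation has to be solved.
We have not found this calibration in the literature.

\item We prove the Gaussian guarantee (Theorem~\ref{thm:gauss}), with Ding's
constant $0.41$ lowered to $1/3$.
\end{enumerate}

The first item has a limit. It removes all the transport theory from Ding's full
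proof. But the coupling sketch is already only a few lines long and is essentially
complete. Against that sketch our gain for Theorem~\ref{thm:main} is a small one
of arrangement, and we do not claim an essentially simpler idea.
Section~\ref{sec:compare} makes the comparison precise.

All proofs are given in full. Notation and theorem numbers follow \citet{Ding22}.

\section{PUFFERFISH PRIVACY}

Let $\Pairs$ be a set of pairs of secrets and $\Priors$ a set of priors. A prior
$\rho$ and a secret $s$ determine the law of the real random variable $X$. The
released variable $Y$ has conditional density $P_{Y|S}(\cdot|s,\rho)$. Throughout,
$\epsilon>0$.

\begin{definition}[\citealp{KM14}]
$Y$ is $(\epsilon,\Pairs)$-pufferfish private if, for every $\rho\in\Priors$,
$(s_i,s_j)\in\Pairs$ and $y$,
\begin{equation}\label{eq:def}
 e^{-\epsilon}P_{Y|S}(y|s_i,\rho)\le P_{Y|S}(y|s_j,\rho)
 \le e^{\epsilon}P_{Y|S}(y|s_i,\rho).
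\end{equation}
\end{definition}

\subsection{Additive Noise Privatization Scheme}

The release is $Y=X+N_\theta$, where $N_\theta$ is independent of $(S,X)$. In the
\emph{exponential mechanism}, the noise has density
\[
 P_{N_\theta}(z)=\kappa\,e^{-\eta(\theta)d(z)}.
\]
Here $\kappa$ is the normalizing constant, and $\eta$ is a decreasing bijection of
$(0,\infty)$, such as $\eta(\theta)\propto1/\theta$. The function
$d\colon\R\to[0,\infty)$ is Borel, even and subadditive. We use its triangle
inequality in the form
\begin{equation}\label{eq:tri}
 |d(y-x)-d(y-x')|\le d(x-x').
\end{equation}
Laplace noise is the case $d(z)=|z|$, $\eta(\theta)=1/\theta$.

\section{KANTOROVICH MECHANISM}

We first construct the plan $\pi^*$, then prove the main theorem, and then relax
its hypothesis.

\subsection{Preliminaries}

Fix $\rho$, and let $F_s$ be the distribution function of $X$ given $S=s$. For a
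pair $(s_i,s_j)$, the \emph{Kantorovich plan} $\pi^*$ is the law on $\R^2$ with
joint distribution function $\min\{F_{s_i}(x),F_{s_j}(x')\}$
\citep[Section~3.1]{Ding22}. Write
\[
 \triangle=\sup_{\rho\in\Priors,\,(s_i,s_j)\in\Pairs}\
 \sup_{(x,x')\in\supp(\pi^*)}d(x-x').
\]

We use the classical quantile construction \citep[Chapter~2]{San15}. Let $U$ be
uniform on $(0,1)$, and for every secret $s$ put
\[
 X_s=\min\{x: F_s(x)\ge U\}.
\]
The minimum exists by right continuity, and $X_s\le x$ if and only if
$U\le F_s(x)$. So $X_s$ has distribution function $F_s$, and $(X_{s_i},X_{s_j})$
has law $\pi^*$. A random vector lies in the support of its law almost surely.
Hence, for $(s_i,s_j)\in\Pairs$,
\begin{equation}\label{eq:D}
 D:=d(X_{s_i}-X_{s_j})\le\triangle\quad\text{almost surely}.
\end{equation}

\subsection{Sufficient Condition}

\begin{theorem}[Kantorovich-exponential mechanism; \citealp{Ding22}]
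\label{thm:main}
The exponential mechanism is $(\epsilon,\Pairs)$-pufferfish private whenever
$\eta(\theta)\triangle\le\epsilon$. As $\eta$ is decreasing, this covers Ding's
calibration\footnote{A pair whose inner supremum is $0$ imposes no constraint on
$\theta$.}
\[
 \theta=\max_{\rho\in\Priors,\,(s_i,s_j)\in\Pairs}
 \eta^{-1}\Big(\epsilon\Big/\sup_{(x,x')\in\supp(\pi^*)}d(x-x')\Big).
\]
\end{theorem}

\begin{proof}
Since $X_s$ has the law of $X$ given $S=s$,
\begin{equation}\label{eq:density}
 P_{Y|S}(y|s,\rho)=\kappa\,\E\big[e^{-\eta(\theta)\,d(y-X_s)}\big].
\end{equation}
By \eqref{eq:tri} and \eqref{eq:D}, changing $s$ from $s_i$ to $s_j$ changes the
exponent by at most $\eta(\theta)D\le\epsilon$, almost surely. It therefore
multiplies the expectation by a factor in $[e^{-\epsilon},e^{\epsilon}]$.
\end{proof}

Taking $d(z)=|z|$ gives the Kantorovich-Laplace mechanism
\citep[Lemma~1]{Ding22}.

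\subsubsection{Comparison with Earlier Proofs}\label{sec:compare}

Ding's full proof passes through the identity
\[
 \inf_{\pi}\int[\eta(\theta)d(x-x')-\epsilon]_+\,\mathrm{d}\pi
 =\int[\eta(\theta)d(x-x')-\epsilon]_+\,\mathrm{d}\pi^*,
\]
where $\pi$ ranges over all couplings and $[z]_+=\max\{z,0\}$. This is the
optimality theorem for convex costs on the line. The proof above needs neither the
infimum, nor the hinge cost, nor this theorem. That matters for general metrics,
where the identity can fail. Take $d(z)=\sqrt{|z|}$, $\eta(\theta)=1$,
$\epsilon=1/2$, and the uniform laws on $\{0,1\}$ and $\{1,2\}$. Then $\pi^*$
costs $1/2$, whereas fixing $1$ and moving $0$ to $2$ costs $(\sqrt2-1/2)/2<1/2$.

The coupling sketch writes
$P_{Y|S}(y|s_i,\rho)-e^\epsilon P_{Y|S}(y|s_j,\rho)$ as an integral against
$\pi^*$, factors out the noise density, determines the sign of what remains, and
gets the opposite inequality by symmetry. Formula \eqref{eq:density} serves all
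secrets at once, so these manipulations become a single two-sided comparison. The
ingredients, an average and the triangle inequality, are the same.

\begin{remark}
The one inequality about $d$ that we use is itself a case of the theorem. Let $X$
equal $x$ under $s_i$ and $x'$ under $s_j$, and take
$\epsilon=\eta(\theta)d(x-x')>0$. Then \eqref{eq:def} is exactly \eqref{eq:tri}.
\end{remark}

\begin{remark}
Only the marginals of $(X_{s_i},X_{s_j})$ and the bound \eqref{eq:D} are used. The
proof thus applies to any other coupling in place of $\pi^*$, such as a minimizer
for a nonconvex cost, and to couplings of vector-valued data.
\end{remark}

\subsection{Relaxed Sufficient Condition}

The bound on $D$ is needed only on average, given one end of the move.

\begin{theorem}[relaxed sufficient conditions]\label{thm:relax}
Write $\eta=\eta(\theta)$. The exponential mechanism is
$(\epsilon,\Pairs)$-pufferfish private if, for each $\rho\in\Priors$ and
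$(s_i,s_j)\in\Pairs$, one of the following conditions holds:
\begin{enumerate}[(a)]
\item $\E[e^{-\eta D}\mid X_s]\ge e^{-\epsilon}$ almost surely, for both
 $s\in\{s_i,s_j\}$;
\item $\eta\,\E[D\mid X_s]\le\epsilon$ almost surely, for both $s\in\{s_i,s_j\}$;
\item $\E[e^{\eta D}\mid X_s]\le e^{\epsilon}$ almost surely, for at least one
 $s\in\{s_i,s_j\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $W=P_{N_\theta}(y-X_{s_i})$, so that $\E[W]=P_{Y|S}(y|s_i,\rho)$. By
\eqref{eq:tri}, $We^{-\eta D}\le P_{N_\theta}(y-X_{s_j})\le We^{\eta D}$. Since
$W$ is a function of $X_{s_i}$, taking expectations gives
\begin{equation}\label{eq:sandwich}
 \E\big[W\,\E[e^{-\eta D}\mid X_{s_i}]\big]\le P_{Y|S}(y|s_j,\rho)
 \le\E\big[W\,\E[e^{\eta D}\mid X_{s_i}]\big].
\end{equation}
Under (a), the left half of \eqref{eq:sandwich} gives the left half of
\eqref{eq:def}. Exchanging $s_i$ and $s_j$ gives the right half. Next, Jensen's
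inequality shows that
\begin{equation}\label{eq:jensen}
 \E[e^{\eta D}\mid X_s]\le e^\epsilon
 \ \Longrightarrow\ \eta\,\E[D\mid X_s]\le\epsilon
 \ \Longrightarrow\ \E[e^{-\eta D}\mid X_s]\ge e^{-\epsilon}.
\end{equation}
So (b) implies (a). Under (c) we may assume $s=s_i$. The first and last
inequalities of \eqref{eq:jensen} then turn \eqref{eq:sandwich} into
\eqref{eq:def}.
\end{proof}

Theorem~2 of \citet{Ding22} chooses the least $\theta$ for which
\[
 \int e^{\eta d(x-x')}\pi^*(x,x')\,\mathrm{d}x'\le e^\epsilon P_{X|S}(x|s_i,\rho),
 \qquad
 \int e^{\eta d(x-x')}\pi^*(x,x')\,\mathrm{d}x\le e^\epsilon P_{X|S}(x'|s_j,\rho)
\]
for all $x$ and $x'$, by solving the corresponding equations. These conditions are
the inequality in (c), imposed for \emph{both} secrets. Ding's theorem therefore
follows, and either family suffices by itself.\footnote{A one-sided condition of
this kind is stated by \citet[Theorem~3]{DLYZ25} for the presence of one user in a
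sum query.} The earlier proof uses only the right half of \eqref{eq:sandwich}. The
improvement comes from the left half.

Condition (b) gives the closed formula
\begin{equation}\label{eq:closed}
 \theta=\eta^{-1}(\epsilon/\bar\triangle),\qquad
 \bar\triangle=\sup_{\rho\in\Priors,\,(s_i,s_j)\in\Pairs}\
 \max_{s\in\{s_i,s_j\}}\ \esssup\,\E[D\mid X_s]\ \le\ \triangle,
\end{equation}
whenever $0<\bar\triangle<\infty$. On a finite alphabet, $\bar\triangle$ is the
largest $\pi^*$-weighted mean of $d(x-x')$ along a row or column. By the first
implication in \eqref{eq:jensen}, this $\theta$ never exceeds the one obtained
from Ding's two families of equations.

\section{EXAMPLES}

We apply \eqref{eq:closed} with Laplace noise to the two examples in Section~C of
Ding's supplement.

In the first, the conditional laws on $\{1,\dots,4\}$ are
$(\frac13,\frac16,\frac13,\frac16)$ and $(\frac14,\frac14,\frac16,\frac13)$. Here
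$D=1$ for $U\in(\frac14,\frac13]\cup(\frac23,\frac56]$, and $D=0$ otherwise. A
worst row or column is $X_{s_i}=3$, where $D=1$ with probability $\frac12$. So
$\bar\triangle=\frac12$, while Ding's relaxed condition reads
$\frac12+\frac12e^{1/\theta}\le e^\epsilon$.

In the second, the laws on $\{1,\dots,5\}$ are $(0.2,0.225,0.5,0.075,0)$ and its
reversal. A worst row or column is $X_{s_i}=1$, where $D$ equals $1$ or $2$ with
probabilities $\frac38$ and $\frac58$. So $\bar\triangle=\frac{13}8$, while the
relaxed condition reads $\frac38e^{1/\theta}+\frac58e^{2/\theta}\le e^\epsilon$.

At $\epsilon=1$ the values of $\theta$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Theorem~\ref{thm:main} & Ding's relaxed condition & Formula \eqref{eq:closed}\\
\hline
First example  & $1$ & $\approx0.671$ & $0.5$\\
Second example & $2$ & $\approx1.690$ & $1.625$\\
\hline
\end{tabular}
\end{center}

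\section{$\delta$-APPROXIMATION BY GAUSSIAN}

Now let $N_\theta$ be normal with mean $0$ and standard deviation $\theta$. Compute
$\triangle$ with $d(z)=|z|$, and assume $0<\triangle<\infty$. The release is a
\emph{$\delta$-approximation} of $(\epsilon,\Pairs)$-pufferfish privacy if
\[
 \Pr(Y\in A|s_i,\rho)\le e^\epsilon\Pr(Y\in A|s_j,\rho)+\delta
\]
for all Borel sets $A$, all $\rho\in\Priors$ and both orders of each pair in
$\Pairs$.\footnote{Ding writes this inequality with $P_{Y|S}(y|\cdot)$. We read it
for events, as in the definition of \citet{DR14} on which it is modeled. An
additive $\delta$ on densities would depend on the unit in which $X$ is measured.}

\begin{theorem}\label{thm:gauss}
Let $\delta\in(0,1)$ and $\theta=c\triangle/\epsilon$. Then $Y$ is a
$\delta$-approximation of $(\epsilon,\Pairs)$-pufferfish privacy in each of these
cases:
\begin{enumerate}[(a)]
\item $\epsilon\le1$ and $c\ge\sqrt{2\log(1.25/\delta)}$;
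\item $c>b+\sqrt{b^2+\epsilon/2}$, where $b=\frac13\delta^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t=c-\epsilon/(2c)$, and let $Z$ be standard normal. Fix $x,x'$ with
$0<|x-x'|\le\triangle$, and put $a=|x-x'|/\theta\le\epsilon/c$. At
$y=x+N_\theta$, the logarithm of $P_{N_\theta}(y-x)/P_{N_\theta}(y-x')$ is
distributed as $aZ+a^2/2$. This exceeds $\epsilon$ only if
$Z>\epsilon/a-a/2\ge t$. Hence
\[
 \Pr(x+N_\theta\in A)\le e^\epsilon\Pr(x'+N_\theta\in A)+\Pr(Z>t),
\]
and this is trivially true for $x=x'$ as well. Average over
$(x,x')=(X_{s_i},X_{s_j})$, in either order. It remains to show that
$\Pr(Z>t)\le\delta$.

(a) We have $\delta\ge1.25e^{-c^2/2}$. If $t\ge0$, then $t^2\ge c^2-1$ gives
\[
 \Pr(Z>t)\le\tfrac12e^{-t^2/2}\le\tfrac{\sqrt e}{2}\,e^{-c^2/2}<\delta.
\]
If $t<0$, then $c^2<\frac12$, so $\delta>1.25e^{-1/4}>0.9$. Also
$c>\sqrt{2\log1.25}>\frac23$, so $t>-\frac1{12}$ and
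$\Pr(Z>t)<\frac12+\frac1{12}<\delta$.

(b) The hypothesis gives $t>2b$. Since $t^2e^{-t^2/2}\le2/e$,
\[
 \Pr(Z>t)\le\frac{e^{-t^2/2}}{t\sqrt{2\pi}}
 \le\frac{2}{e\sqrt{2\pi}}\,t^{-3}
 <0.294\cdot\frac{27}{8}\,\delta<\delta.\qedhere
\]
\end{proof}

The estimate for fixed $x,x'$ is the standard privacy-loss calculation; see
\citet[Appendix~A]{DR14} and \citet{BW18}. Ding states (b) with
$b=0.41\delta^{-1/3}$, although the two-sided tail bound used there leads to
$0.42$. The one-sided bound above covers both values.

\section{CONCLUSION}

Privacy of the Kantorovich mechanism depends on the marginals of the plan and the
lengths of its moves, and not on its optimality. Once all conditional laws are
realized on one uniform variable, the main theorem is the triangle inequality
inside an expectation. Conditioning that expectation reduces the longest move to
the largest conditional mean move. Theorem~\ref{thm:relax} holds for every
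coupling, with the same proof, so one could try to lower the noise further by
choosing the coupling to minimize that mean.

\end{document}
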